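# The Maximal Order of Minimization Methods Based on Level Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The biased Newton method of Echebest, Guardarucci, Scolnik and Vacchino converges quadratically using the normals at $n+1$ points of the current level surface. We determine, for every number of points, the best worst-case local order of deterministic methods whose first order data are confined to that surface. The points are found by intersecting the surface with lines. The functions are smooth and strongly convex in $n\ge2$ variables, with a known bound on the condition number.

No order above one is possible with $n$ points. Normals give order two and never more. Exact gradients give order three with $n+1$ points, order four with $2n$ points and no fewer, and never a higher order. If data errors as large as the target accuracy must be tolerated, order three requires exactly $\lfloor 3n/2\rfloor+1$ points. When all earlier level surfaces may also be used, the supremum of the R-orders is three for normals and five for gradients.

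**Keywords:** level sets, order of convergence, lower bounds, Hermite interpolation.

## 1 Introduction

We study how accurately the minimizer $x^*$ of a smooth function $f$ of $n$ variables can be located from first order data on the level surface through a nearby point $x$.

For quadratic functions, Gaudioso and Monaco [8] (1994) recover Newton's direction from supporting hyperplanes. Echebest, Guardarucci, Scolnik and Vacchino [7] treat quasiconvex functions. They follow a chain of at most $n$ chords of the level surface and prove quadratic convergence to nondegenerate minimizers. They suggest looking for other methods based on first order data on level sets, and they ask for a cheaper direction with the same properties. Level surfaces also underlie affine normal descent [12] (2026) and the method of ellipcenters [1] (2026).

Our main result is the following table (Theorem 4.3). It gives the largest $q$ for which a deterministic method using $N$ points of the surface can guarantee an error $O(\|x-x^*\|^q)$ on smooth strongly convex functions with a known bound on the condition number. In the last column the data may contain errors of that same size.

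| Number of points, including $x$ | Normals | Exact gradients | Inexact gradients |
|---|---|---|---|
| $N\le n$ | 1 | 1 | 1 |
| $n+1\le N\le\lfloor 3n/2\rfloor$ | 2 | 3 | 2 |
| $\lfloor 3n/2\rfloor<N<2n$ | 2 | 3 | 3 |
| $N\ge 2n$ | 2 | 4 | 4 |

The direction of [7] depends only on normals. Among such methods it is therefore optimal both in order and in number of points. Once the lengths of the exact gradients are used, the same number of points gives cubic convergence. We also prove that $k$ successive level surfaces give exactly the orders $2\cdot3^{k-1}$ with normals and $4\cdot5^{k-1}$ with gradients, and that exact line searches do not improve them.

The theory of maximal order is due to Traub [13] (1964), Brent, Winograd and Wolfe [2] (1973), Kung and Traub [10] (1974) and Woźniakowski [14] (1975); see [3] (2026) for recent work. We borrow from it the device of perturbing a function without changing the observed data, and from Nemirovsky and Yudin [11] that of a resisting oracle. The first row of the table is a version of the familiar obstruction for quadratics. In those works the order is limited by the number of evaluations, whereas our ceilings hold even when the whole surface is known.

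The threshold $3n/2$ comes from a statement about cubics singular at an arbitrary finite subset of a sphere. Cubics with prescribed singular points are studied in [5] for general points and in [4] for $n+2$ special points. The same ratio occurs in Kruskal's uniqueness bound [9]. We do not use those results.

Section 2 defines the methods. Section 3 gives the algorithms and Section 4 proves their optimality. Section 5 treats several surfaces. Two auxiliary results are proved in the Appendices.

## 2 Methods based on a level surface

Fix $n\ge2$ and $\kappa>1$. Let $\Omega$ be the closed Euclidean unit ball of $\mathbb R^n$, and put $C(x)=\{y\in\Omega: f(y)=f(x)\}$.

**Definition 2.1:** A family of $C^\infty$ functions on $\Omega$ is *bounded* if their derivatives of each order are uniformly bounded, their minimizers satisfy $\|x^*\|\le1/2$, and $\mu I\preceq\nabla^2f\preceq\kappa\mu I$ on $\Omega$ for a common $\mu>0$.

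After translation and dilation, this covers any smooth function near a stationary point whose Hessian is positive definite with condition number less than $\kappa$. We write $r=\|x-x^*\|>0$.

**Definition 2.2:** A *probe* is an oriented line, with direction $p$, which meets $C(x)$. An *answer with tolerance* $\tau\ge0$ is a point $y\in\Omega$ of the line and a vector $g$ such that
$$|f(y)-f(x)|\le\tau r,\qquad \|g-\nabla f(y)\|\le\tau,\qquad g^Tp\ge0. \tag{2.1}$$

For $\tau=0$ the answer is unique. It consists of the last point of the line on $C(x)$ and the gradient there.

**Definition 2.3:** An *$N$-point method* is a deterministic rule which receives $y^0=x$ and a vector $g^0$ with $\|g^0-\nabla f(x)\|\le\tau$. It chooses at most $N-1$ probes adaptively, receives answers $(y^i,g^i)$, and returns a point $x^+$. The rule may depend on $n$ and $\kappa$ and need not be continuous. It *uses normals only* if it is given just $g^i/\|g^i\|$ in place of each $g^i$.

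The method has *order* $q$ if for each bounded family there are $C,r_0>0$ such that, whenever $r\le r_0$ and $\tau=0$, its lines meet $C(x)$ and
$$\|x^+-x^*\|\le Cr^q.$$
It has *stable order* $q$ if the same holds for all answers with tolerance $\tau=r^q$.

Stable order $q$ implies order $q$. We count points, and not the work of locating them on their lines. Below, $r$ is small, and the constants in $O(\cdot)$ and $\asymp$ are uniform over the bounded family under consideration.

**Remark 2.1:** Algorithm 2.1 of [7], followed by the midpoint step, is an $(n+1)$-point method. It replaces each new gradient by the multiple $g^i$ satisfying
$$(g^i+g^0)^T(y^i-y^0)=0. \tag{2.2}$$
Rescaling $g^0$ by a positive factor rescales every $g^i$ and changes none of the lines. Hence that method uses normals only.

## 3 Algorithms of orders two, three and four

In the proofs of this section we translate $x^*$ to $0$. Put $H=\nabla^2f(0)$ and $\langle a,b\rangle_H=a^THb$, and let $E$ be the ellipsoid $\|y\|_H=\|x\|_H$. Then
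$$f(y)-f(0)=\tfrac12\|y\|_H^2+O(\|y\|^3),\qquad \nabla f(y)=Hy+O(\|y\|^2). \tag{3.1}$$

**Lemma 3.1:** Suppose an oriented line cuts $E$ in a chord of length $\asymp r$, with last endpoint $\hat y$. Then it meets $C(x)$, and every answer with $\tau=O(r^2)$ satisfies $y=\hat y+O(r^2)$ and $g=H\hat y+O(r^2)$.

*Proof.* Write the line as $m+tp$, where $m$ is the midpoint of the chord and $\|p\|=1$. Then
$$\|m+tp\|_H^2-\|x\|_H^2=\|p\|_H^2(t^2-t_0^2),\qquad t_0\asymp r.$$
By (3.1), $f(m)<f(x)$, so the line meets $C(x)$. An answer $y=m+tp$ has norm $O(r)$ by strong convexity. Thus $t^2=t_0^2+O(r^3)$ and $t=\pm t_0+O(r^2)$. Since $0\le g^Tp=t\|p\|_H^2+O(r^2)$, the sign is positive. ■

### 3.1 A chain of conjugate chords

We use the chain of [7], with the directions tilted so that no chord is short. Let $\theta=1/(2\sqrt\kappa)$.

**Algorithm 3.1:** Given $y^0=x$ and $g^0$.

*Step 1:* For $i=1,\dots,n$:

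- Let $V_i$ be the orthogonal complement of $\{g^j-g^{j-1}:1\le j<i\}$. Let $a_i$ be the normalized projection of $-g^0$ on $V_i$.
- If $i<n$, choose a unit vector $b_i\in V_i$ orthogonal to $a_i$ and put $p_i=\theta a_i+b_i$. If $i=n$, put $p_n=a_n$.
- Probe the line through $y^{i-1}$ with direction $p_i$, obtaining $(y^i,g^i)$.

*Step 2:* Return $z=(y^0+y^n)/2$. •

**Lemma 3.2:** If $\tau=O(r^2)$, the algorithm is well defined. There is an $H$-orthogonal decomposition $x=\xi_1+\dots+\xi_n$ with $\|\xi_i\|\asymp r$ and
$$y^i=x-2(\xi_1+\dots+\xi_i)+O(r^2). \tag{3.2}$$

*Proof.* Suppose $\xi_1,\dots,\xi_{i-1}$ have been found, and that $e=x-\sum_{j<i}\xi_j$ has norm $\asymp r$ and lies in their $H$-orthogonal complement $U$. Let $P$ be the Euclidean projector on $U$. Since $g^j-g^{j-1}=-2H\xi_j+O(r^2)$, the projector on $V_i$ is $P+O(r)$. Moreover
$$Pg^0=PHe+O(r^2),\qquad \sqrt\mu\,\|e\|_H\le\|PHe\|\le\sqrt{\kappa\mu}\,\|e\|_H.$$

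Put $\bar p=Pp_i=p_i+O(r)$. For $i<n$,
$$-\langle e,\bar p\rangle_H=-(g^0)^Tp_i+O(r^2)=\theta\|PHe\|+O(r^2).$$
So the cosine of the $H$-angle between $-e$ and $\bar p$ lies between a positive constant and $1/2+O(r)$. Let $\xi_i$ be the $H$-projection of $e$ on $\bar p$. Both $\xi_i$ and $e-\xi_i$ have norm $\asymp r$. For $i=n$, the vector $\bar p$ is a negative multiple of $e$, and we take $\xi_n=e$.

In both cases, the line through $x-2\sum_{j<i}\xi_j\in E$ with direction $\bar p$ leaves $E$ at $x-2\sum_{j\le i}\xi_j$. Near $E$ the probed line is within $O(r^2)$ of this one. As the chord has length $\asymp r$, its endpoints move by $O(r^2)$. Lemma 3.1 completes the induction. ■

In particular $z=O(r^2)$. Put $v_i=y^i-z$ for $0\le i<n$. By (3.2), the matrix with columns $v_i/r$ has a bounded inverse. So does the matrix with columns $(y^i-y^{i-1})/r$.

**Theorem 3.1:** With $n+1$ points, stable order two is attainable. Order two is also attainable using normals only.

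*Proof.* The first assertion is the estimate $z=O(r^2)$.

For the second, take $g^0$ to be the unit normal and scale the other normals by (2.2). A common positive factor does not affect Algorithm 3.1, so in the analysis we may assume $g^0=\nabla f(x)$. At step $i$, the induction above gives $\|s\|\asymp r$ for $s=y^i-x$, before $g^i$ is used. The trapezoidal rule and strong convexity give
$$(\nabla f(y^i)+\nabla f(x))^Ts=O(r^3),\qquad \nabla f(y^i)^Ts\ge\mu\|s\|^2/2.$$
Hence $g^i=(1+O(r))\nabla f(y^i)$. This is an answer with tolerance $O(r^2)$, and the induction continues. ■

### 3.2 Correcting the midpoint

**Algorithm 3.2:**

*Step 1:* Run Algorithm 3.1 and put $(\bar y^0,\bar g^0)=(y^n,g^n)$. For $1\le i<n$, probe the line through $z$ with direction $-v_i$, obtaining $(\bar y^i,\bar g^i)$.

*Step 2:* For $0\le i<n$, write $\bar y^i=z-t_iv_i$. Let $P_i$ be the cubic which vanishes at $1$ and $-t_i$, with respective slopes $v_i^Tg^i$ and $v_i^T\bar g^i$.

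*Step 3:* Define a vector $\hat g$ and a matrix $B$ by
$$v_i^T\hat g=P_i'(0),\qquad B(y^i-\bar y^i)=g^i-\bar g^i\qquad(0\le i<n).$$
Return $x^+=z-B^{-1}\hat g$. •

**Theorem 3.2:** Algorithm 3.2 uses $2n$ points and has stable order four.

*Proof.* Lemma 3.1 gives $t_i=1+O(r)$. The function $\varphi_i(t)=f(z+tv_i)-f(x)$ has $k$-th derivative $O(r^k)$. Its cubic Hermite interpolant at $1$ and $-t_i$ differs from $P_i$ by $O(\tau r)$ in each coefficient.

The interpolation remainder is $\omega(t)D(t)$, where $\omega(t)=(t-1)^2(t+t_i)^2$ and the divided difference $D$ satisfies $D=O(r^4)$ and $D'=O(r^5)$. Since $\omega'(0)=2t_i(1-t_i)=O(r)$,
$$P_i(0)=\varphi_i(0)+O(r^4+\tau r),\qquad P_i'(0)=\varphi_i'(0)+O(r^5+\tau r). \tag{3.3}$$
For $\tau=r^4$ we obtain $\hat g=\nabla f(z)+O(r^4)=Hz+O(r^4)$.

The midpoint of $y^i$ and $\bar y^i$ is $O(r^2)$. The midpoint rule therefore gives $g^i-\bar g^i=H(y^i-\bar y^i)+O(r^3)$, so $B=H+O(r^2)$. As $z=O(r^2)$, it follows that $x^+=O(r^4)$. ■

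For order three, one new point can serve two directions. We use the cubic Hermite triangle of finite element theory [6].

**Algorithm 3.3:**

*Step 1:* Run Algorithm 3.1. Group $1,\dots,n-1$ into pairs, with at most one index left over. For $i=0$ and for the leftover index, construct $P_i$ as in Algorithm 3.2 and require $v_i^T\hat g=P_i'(0)$.

*Step 2:* For each pair $\{i,j\}$, probe the line through $z$ with direction $-(v_i+v_j)$, obtaining $(y',g')$. On the plane $z+\operatorname{span}(v_i,v_j)$, let $P$ be the cubic such that:

- $P$ vanishes at $y^i,y^j,y'$;
- its derivatives along the plane at those points are given by $g^i,g^j,g'$;
- $P(z)=P_0(0)$.

Require $v_i^T\hat g=\partial_{v_i}P(z)$ and $v_j^T\hat g=\partial_{v_j}P(z)$.

*Step 3:* Define $B$ by $B(y^i-y^{i-1})=g^i-g^{i-1}$ for $1\le i\le n$. Return $x^+=z-B^{-1}\hat g$. •

**Theorem 3.3:** Algorithm 3.3 uses $\lfloor3n/2\rfloor+1$ points and has stable order three.

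*Proof.* The number of points is $n+1+\lceil(n-1)/2\rceil=\lfloor3n/2\rfloor+1$.

Use coordinates with origin $z$ and basis $v_i,v_j$. The three points of Step 2 are $(1,0)$, $(0,1)$ and $(-t,-t)$, where $t>0$ and $t\asymp1$ by Lemma 3.1. A cubic vanishing together with its gradient at these points vanishes on the sides of their triangle. It is therefore a multiple of the product of the three side equations, which is nonzero at the interior point $z$. So the ten conditions determine $P$. By compactness in $t$, the interpolation operator is uniformly bounded.

In these coordinates, $f-f(x)$ differs from its cubic Taylor polynomial by $O(r^4)$ in the $C^1$ norm on the triangle. For $\tau=r^3$, all ten data have errors $O(r^4)$, by (2.1) and (3.3). Hence $\hat g=\nabla f(z)+O(r^3)=Hz+O(r^3)$. Finally $B=H+O(r)$ by (3.1), so $x^+=O(r^3)$. ■

With exact gradients, very short chords give order three more cheaply. The idea is that of Traub's two-step method [13]: Hessian information at $x$ is combined with one further gradient.

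**Algorithm 3.4:** Given $x$ and $g^0=\nabla f(x)$.

*Step 1:* Let $b_1,\dots,b_{n-1}$ be an orthonormal basis of $(g^0)^\perp$. Probe the line through $x$ with direction $p_i=b_i-g^0$, obtaining $y^i=x+h_ip_i$ and $g^i$. Put $\gamma_i=(g^i-g^0)/h_i$.

*Step 2:* Let $d$ be the unit vector orthogonal to all $\gamma_i$ with $d^Tg^0<0$. Probe the line through $x$ with direction $d$, obtaining $(y^n,g^n)$. Put $s=y^n-x$ and $z=x+s/2$.

*Step 3:* Return the solution $x^+$ of
$$\begin{aligned}\gamma_i^T(z-x^+)&=\tfrac14p_i^T(3g^0+g^n)\qquad(1\le i<n),\\ (g^n-g^0)^T(z-x^+)&=-\tfrac14s^T(g^0+g^n).\end{aligned} \tag{3.4}$$
•

**Theorem 3.4:** Algorithm 3.4 uses $n+1$ points and has order three.

*Proof.* Since $p_i^Tg^0=-\|g^0\|^2$, Taylor's formula gives $h_i\asymp r^2$. Thus
$$\gamma_i=\nabla^2f(x)p_i+O(r^2)=Hb_i+O(r).$$
These vectors are uniformly independent, and $\gamma_i^Tx=b_i^Tg^0+O(r^2)=O(r^2)$. Hence $d=-x/r+O(r)$. By Lemma 3.1, $s=-2x+O(r^2)$ and $z=O(r^2)$.

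The function $\psi_i(t)=p_i^T\nabla f(x+ts)$ satisfies $\psi_i'(0)=s^T\gamma_i+O(r^3)=O(r^3)$ and $\psi_i'''=O(r^3)$. Therefore
$$p_i^T\nabla f(z)=\psi_i(\tfrac12)=\tfrac14\bigl(3\psi_i(0)+\psi_i(1)\bigr)+O(r^3).$$
Simpson's rule, applied to $f(y^n)-f(x)=0$, gives
$$s^T\nabla f(z)=-\tfrac14s^T(g^0+g^n)+O(r^5).$$

Now $\nabla f(z)=Hz+O(r^4)$ and $g^n-g^0=Hs+O(r^2)$. Divide the last equation of (3.4) by $\|s\|$. Then the point $0$ satisfies the system with residual $O(r^3)$. Up to $O(r)$, the rows of the system are $b_i^TH$ and $d^TH$. Its inverse is bounded because $|d^Tg^0|\asymp\|g^0\|$. ■

## 4 Bounds on the order

For a real power series $u=\sum u_\alpha y^\alpha$ put $|u|_A=\sum|u_\alpha|2^{|\alpha|}$. The series of finite norm form a Banach algebra. On $\Omega$, this norm bounds $|u|$, and it bounds each derivative of $u$ up to a constant. Fix $\eta\in(0,1)$ so small that
$$\mathcal A=\{f:\ |f-\tfrac12\|y\|^2|_A\le\eta\}$$
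is a bounded family with $\frac12I\preceq\nabla^2f\preceq2I$. All our examples belong to $\mathcal A$. In this section they are polynomials of degree at most five.

If $f$ and $f+u$ belong to $\mathcal A$, their minimizers $x^*$ and $\tilde x$ satisfy
$$\tilde x-x^*=-\bar H^{-1}\nabla u(x^*), \tag{4.1}$$
where $\bar H$ is the average Hessian of $f+u$ between them. So **if a method receives the same answers for both functions, its error on one of them is at least $\|\nabla u(x^*)\|/4$.**

Call an affine function *unit* if its gradient has norm one. If it vanishes somewhere in $\Omega$, its $A$-norm is at most $1+2\sqrt n$. A method that stops early is regarded as repeating the point $x$.

**Lemma 4.1:** Consider a method of order at least one. There is $c>0$ with the following property. For every small $\rho>0$ and $x=\rho e_1$, there is a quadratic $f$ with Hessian $H$, with $|f-\frac12\|y\|^2|_A\le\eta/2$ and $r\asymp\rho$, whose exact answers satisfy:

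a) some unit affine function $\ell$ vanishes at $y^0,\dots,y^{n-1}$ and has $|\ell(x^*)|\ge c\rho$;

b) $\bigl|\,\|y^i-y^j\|_H^2-3\|x-x^*\|_H^2\,\bigr|\ge c\rho^2$ for $0\le i<j<n$.

*Proof.* Fix $\varepsilon\in(0,1/2]$ with $n\varepsilon(1+2\sqrt n)^2\le\eta/2$. Start with $f=\frac12\|y\|^2$ and $\ell(y)=e_1^Ty-\rho$.

Suppose $j<n-1$, $\ell$ vanishes at $y^0,\dots,y^j$, and $|\ell(x^*)|\ge c_j\rho$. Let $y^{j+1}$ answer the next probe, whose direction is $p$. Choose a unit affine $\ell'$ vanishing at $y^0,\dots,y^{j+1}$. If $|\ell'(x^*)|\ge\varepsilon c_j\rho/6$, keep $f$.

Otherwise replace $f$ by $f+t\ell\ell'$, where $t=\pm\varepsilon$ and $t\,\ell(y^{j+1})\,p^T\nabla\ell'\ge0$. Values and gradients at $y^0,\dots,y^j$ are unchanged, and $y^{j+1}$ is still the point answering the new probe. By (4.1), the new minimizer satisfies
$$|\ell'(\tilde x)|\ge\tfrac\varepsilon2|\ell(x^*)|-2|\ell'(x^*)|\ge\varepsilon c_j\rho/6.$$
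In either case continue with $\ell'$ in place of $\ell$. This proves a).

Next add $t\ell^2$, with $0\le t\le\varepsilon$. This changes neither the first $n$ answers nor the numbers $\|y^i-y^j\|_H^2$ in b). Put $b=\nabla\ell^TH^{-1}\nabla\ell\le2$. The value of $\ell$ at the minimizer is divided by $1+2tb$, so a) persists. The quantity $\|x-x^*\|_H^2=2(f(x)-\min f)$ decreases by
$$2t\,\ell(x^*)^2/(1+2tb).$$
The derivative of this expression in $t$ is at least a constant times $\rho^2$. Each pair $i,j$ thus violates b) only on an interval of values of $t$ of length $O(c)$. For small $c$, some $t$ avoids all these intervals.

Throughout, $\nabla f(x)=\rho e_1$, so $r\asymp\rho$. ■

**Theorem 4.1:** The order of an $N$-point method is at most one if $N\le n$, at most three if $N\le2n-1$, and at most four for every $N$. If the method uses normals only, its order is at most two.

*Proof.* Take $f$ and $\ell$ from Lemma 4.1, and let $\varepsilon>0$ be a small constant. For every perturbation below, $f+u\in\mathcal A$ and the distance from $x$ to the minimizer remains $\asymp\rho$.

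If $N\le n$, then $u=\varepsilon\ell^2$ preserves all answers, and $\|\nabla u(x^*)\|\asymp\rho$.

For the other assertions take $u=\varepsilon(f-f(x))h$, so that
$$f+u-f(x)=(f-f(x))(1+\varepsilon h).$$
The surface $C(x)$ and its normals are unchanged. So is the gradient at each point of $C(x)$ where $h=0$. Note that $f(x)-f(x^*)\asymp\rho^2$. Let $\ell'$ be a unit affine function vanishing at $x^*$.

- For normals, take $h=\ell'$. Then $\|\nabla u(x^*)\|\asymp\rho^2$.
- For gradients and arbitrary $N$, take $h=(f-f(x))\ell'$. Then $\|\nabla u(x^*)\|\asymp\rho^4$.
- For $N\le2n-1$, choose $\ell'$ to vanish also at the at most $n-1$ points $y^n,\dots,y^{N-1}$, and take $h=\ell\ell'$. Then $\|\nabla u(x^*)\|\asymp\rho^3$ by Lemma 4.1 a).

In each case the conclusion follows from (4.1). ■

**Theorem 4.2:** If $N\le3n/2$, no $N$-point method has a stable order $q>2$.

*Proof.* Suppose one does. Take the quadratics of Lemma 4.1 along a sequence $\rho\to0$, and put
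$$T_\rho(y)=H^{1/2}(y-x^*)/\|x-x^*\|_H.$$
The points $T_\rho(y^i)$ are unit vectors. Along a subsequence they all converge. Let $Y$ be the set of limits.

The set $Y$ is not a union of $n/2$ disjoint triples with sum zero. Otherwise all $N=3n/2$ limits would be distinct, and two of the first $n$ would belong to the same triple. Their squared distance would be $3$, contradicting Lemma 4.1 b).

By Lemma A.1, there is a polynomial $U$ of degree at most three such that $U$ and $\nabla U$ vanish on $Y$ and $\nabla U(0)\ne0$. Fix $K>0$ and put
$$u=K\rho^{q+1}\,U\circ T_\rho.$$
Then $|u|_A=O(K\rho^{q-2})\to0$, so $f+u\in\mathcal A$ for small $\rho$. At all the points $y^i$, including $x$,
$$u(y^i)=o(\rho^{q+1}),\qquad \nabla u(y^i)=o(\rho^q).$$
In particular $r\asymp\rho$ for $f+u$ as well. The exact answers for $f$ are therefore eventually admissible answers for $f+u$ with tolerance $r^q$.

However, $\|\nabla u(x^*)\|\ge c'K\rho^q$ with $c'>0$ independent of $K$. Since $K$ is arbitrary, (4.1) rules out any constant $C$ in Definition 2.3 for the family $\mathcal A$. ■

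**Theorem 4.3:** For all $n\ge2$ and $\kappa>1$, the three columns of the table in Section 1 give the maximal order using normals only, the maximal order, and the maximal stable order of $N$-point methods.

*Proof.* Returning $x$ gives order one. The other entries are attained by Theorems 3.1–3.4. Theorems 4.1 and 4.2 show that none can be exceeded. ■

## 5 Methods using several level surfaces

A *sequential method* is a deterministic rule which starts from $x_1$. At stage $k$ it makes exact probes of $C(x_1),\dots,C(x_k)$ and then chooses $x_{k+1}\in\Omega$. If it reaches $x^*$, it stays there. Put $r_k=\|x_k-x^*\|$. Let $w=2$ if the method uses normals only, and $w=4$ if it uses gradients.

**Algorithm 5.1:** Given $x_1,\dots,x_k$ with decreasing function values.

*Step 1:* Run Algorithm 3.1 on $C(x_k)$, using normals as in Theorem 3.1. Obtain $z$ and the unit vectors $d_i$ along $y^i-y^{i-1}$.

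*Step 2:* Repeat the following $w-1$ times. For each $i$, estimate the minimizer of $t\mapsto f(z+td_i)$ by the number $t_i$ given by Lemma B.1. Then replace $z$ by $z+\sum_it_id_i$.

*Step 3:* Return $x_{k+1}=z$. •

**Theorem 5.1:** Stage $k$ of Algorithm 5.1 uses $O(nk)$ probes. For each fixed $k$, on every bounded family,
$$r_{k+1}=O\bigl(r_1^{\,w(w+1)^{k-1}}\bigr)\quad\text{as } r_1\to0.$$

*Proof.* Each use of Lemma B.1 costs $2k$ probes. Translate $x^*$ to $0$, let $H=\nabla^2f(0)$, and put $\Pi=\prod_{j\le k}r_j^w$.

Initially $z=O(r_k^2)$. By Lemma 3.2, the $d_i$ are within $O(r_k)$ of an $H$-orthogonal basis. The exact minimizer on the $i$-th line is
$$-\langle z,d_i\rangle_H/\|d_i\|_H^2+O(\|z\|^2).$$
By Lemma B.1, one repetition of Step 2 therefore replaces $z$ by a vector of norm $O(r_k\|z\|+\Pi)$, which is again $O(r_k^2)$. Hence
$$r_{k+1}=O(r_k^{w+1}+\Pi).$$
In particular the function values keep decreasing.

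Define $a_1=1$ and $a_{k+1}=w(a_1+\dots+a_k)=w(w+1)^{k-1}$. Since $a_{k+1}\le(w+1)a_k$, induction gives $r_{k+1}=O(r_1^{a_{k+1}})$. ■

For the converse we give the method more power. It receives the entire surfaces $C(x_j)$, the values $f(x_j)$ and, if $w=4$, the gradients at all points of these surfaces. It then names a proper affine subspace meeting $\Omega$, and $x_{k+1}$ is the exact minimizer of $f$ on that subspace within $\Omega$. Points and lines are special cases.

**Theorem 5.2:** There is $c=c(n,\kappa)>0$ such that the following hold for every such method.

a) For every $x_1$ with $0<\|x_1\|\le1/4$, there is a single $f\in\mathcal A$ with $r_1>0$ and
$$r_{k+1}\ge(c\,r_1)^{w(w+1)^{k-1}}\quad\text{for all }k\ge1.$$

b) If each step $x\mapsto x^+$ uses only $x$ and the data on $C(x)$, there are a single $f\in\mathcal A$ and a sequence of points $x\to x^*$ along which $\|x^+-x^*\|/\|x-x^*\|^q\to\infty$ for every $q>w$.

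*Proof.* We construct functions $f_k\in\mathcal A$ with minimizers $z_k$, starting from $f_1=\frac12\|y\|^2$. Put
$$c_k=f_k(x_k),\qquad \delta_k=(c_k-\min f_k)^{1/2},\qquad W_k=\prod_{j\le k}(f_k-c_j)^{w/2}.$$
Give the method the data of $f_k$. Let $\ell_k$ be a unit affine function vanishing on the subspace it names, with $\ell_k(z_k)\ge0$. Define
$$f_{k+1}=f_k\pm\beta^k\bigl(\ell_k-\ell_k(z_k)\bigr)W_k, \tag{5.1}$$
choosing the sign so that $\nabla f_{k+1}(z_k)=-\beta^k|W_k(z_k)|\nabla\ell_k$. Let $x_{k+1}$ minimize $f_{k+1}$ on the named subspace within $\Omega$.

*Consistency.* We have $|f_k-c_j|_A\le4n+2$. Choose $\beta\in(0,1)$ so that $(1+2\sqrt n)\beta^k(4n+2)^{2k}\le\eta2^{-k}$ for all $k\ge1$. Then the $f_k$ stay in $\mathcal A$ and converge to some $f\in\mathcal A$.

For $j\le k$, (5.1) gives $f_{k+1}-c_j=(f_k-c_j)(1+h_{jk})$ with $|h_{jk}|_A\le\eta2^{-k}$. The infinite product of these factors is positive on $\Omega$. Hence $f-c_j$ and $f_j-c_j$ have the same sign at every point. If $w=4$, each $h_{jk}$ vanishes on the $j$-th surface, so the gradients there are preserved too. The method therefore receives the same data for $f$, and each $x_{k+1}$ minimizes $f$ on its subspace.

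*Errors.* Since $f_{k+1}(z_k)=f_k(z_k)$, the minimum values do not increase. Thus $\delta_k^2\le f(x_k)-\min f\le r_k^2$. Both $x_k$ and $x^*$ lie in $\{f_k\le c_k\}$, which is within $2\delta_k$ of $z_k$. Therefore
$$\delta_k\le r_k\le4\delta_k. \tag{5.2}$$
By (4.1), $\ell_k(z_{k+1})\ge\beta^k|W_k(z_k)|/2$, while $\ell_k(x_{k+1})=0$. Also $c_j-\min f_k\ge\delta_j^2$ for $j\le k$. Consequently
$$\delta_{k+1}\ge\tfrac12\|x_{k+1}-z_{k+1}\|\ge\tfrac14\beta^k\prod_{j\le k}\delta_j^w. \tag{5.3}$$

Put $S_k=\sum_{j\le k}\log(1/\delta_j)$. Then $S_{k+1}\le(w+1)S_k+\log(4/\beta^k)$, so
$$S_k\le(w+1)^{k-1}\bigl(\log(1/\delta_1)+O(1)\bigr)$$
uniformly in $k$. Substituting in (5.3) and using (5.2) proves a).

For b), apply (5.1) only at odd $k$, with $x_{k+1}$ the method's response to $x_k$. For odd $k>1$, put $f_k=f_{k-1}$ and choose $x_k\ne z_k$ ourselves. Now (5.3) reads $\delta_{k+1}\ge b_k\delta_k^w$, where $b_k>0$ is known before $x_k$ is chosen. Take $x_k$ so close to $z_k$ that $\delta_k\le\min(1/k,b_k^k)$. Then $\delta_{k+1}\ge\delta_k^{w+1/k}$, and (5.2) gives the assertion. ■

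Say that a sequential method has *R-order* $q$ if, on every bounded family, $r_k=O(2^{-q^k})$ as $k\to\infty$ whenever $r_1$ is small enough.

**Corollary 5.1:** The supremum of the R-orders of sequential methods is three with normals and five with gradients, whether or not exact line searches are allowed.

*Proof.* Theorem 5.2 a) excludes $q>w+1$. Restarting Algorithm 5.1 every $L$ stages gives the R-order $(w(w+1)^{L-1})^{1/L}$, which tends to $w+1$. ■

**Remark 5.1:** For the polynomial $f_2$ in the proof of Theorem 5.2, the whole named subspace is at distance at least a constant times $r_1^w$ from the minimizer. Hence no step length rule raises the worst-case order of the direction of [7] above two. The same holds for the affine normal direction [12], which is also determined by the level surface.

## 6 Conclusions

For deterministic methods confined to the current level surface, the $n+1$ points used in [7] cannot be reduced without losing every order above one, and normals cannot give more than quadratic convergence. Gradient lengths raise the ceiling to four. With inexact data, the orders two, three and four cost exactly $n+1$, $\lfloor3n/2\rfloor+1$ and $2n$ points.

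These results are local, and our algorithms assume more smoothness than the Lipschitz Hessian of [7]. We have not treated randomized methods, or the best order attainable with memory under a fixed budget of probes per stage.

## A Cubics singular at points of a sphere

A polynomial is *singular* at a point if it vanishes there together with its gradient.

**Lemma A.1:** Let $Y$ be a set of at most $3n/2$ unit vectors in $\mathbb R^n$. Suppose every polynomial $U$ of degree at most three which is singular on $Y$ has $\nabla U(0)=0$. Then $n$ is even and $Y$ is the union of $n/2$ disjoint triples, each with sum zero.

*Proof.* Put $S=1-\|y\|^2$. If a nonzero linear form $\ell$ vanished on $Y$, then $S\ell$ would contradict the hypothesis. So $Y$ contains a basis of $\mathbb R^n$.

Take any such basis $y_1,\dots,y_n$, with coordinate functions $\lambda_1,\dots,\lambda_n$, and put $\lambda_0=1-\sum_{i\ge1}\lambda_i$. Let $Z$ consist of the remaining points of $Y$, so that $|Z|\le n/2$. Let $Z_0$ be the part of $Z$ where $\lambda_0=0$, and let $Z_1=Z\setminus Z_0$. The polynomial $\lambda_0^2$ shows that $Z_1\ne\emptyset$.

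For $J\subset[n]=\{1,\dots,n\}$ define
$$F(J)=\operatorname{span}\{\lambda_i\lambda_j:\ i,j\in J\cup\{0\},\ i\ne j\},\qquad G(J)=\operatorname{span}\{\lambda_k:\ k\in[n]\setminus J\}.$$
The functions $\lambda_0,\dots,\lambda_n$ are the barycentric coordinates for the vertices $0,y_1,\dots,y_n$. Every quadratic polynomial is a quadratic form in them, and the coefficient of $\lambda_i^2$ is its value at the corresponding vertex. Hence $S\in\lambda_0^2+F([n])$.

We shall use the following observation.

(∗) *If some $Q\in\lambda_0^2+F(J)$ vanishes on $Z$, then no nonzero $\ell\in G(J)$ vanishes on $Z$.*

Otherwise both $Q$ and $\ell$ vanish on $Z$ and at the $y_j$ with $j\in J$. At the other basis points $Q$ is singular. Thus $Q\ell$ is singular on $Y$, although its gradient at $0$ is $\nabla\ell\ne0$.

*Step 1: $Z_1$ is linearly independent.* Suppose its rank is $m<|Z_1|$. For $A\subset Z$, let $d(J,A)$ and $e(J,A)$ be the dimensions of the restrictions of $F(J)$ and $G(J)$ to $A$. Put $D=d([n],Z_1)\le|Z_1|$.

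Start with a set $J$ of $m$ indices whose coordinates span all linear forms restricted to $Z_1$. The products $\lambda_0\lambda_j$, $j\in J$, are independent on $Z_1$, so $|J|\le d(J,Z_1)$.

If $d(J,Z_1)<D$, some product $\lambda_i\lambda_k$, with $k\in[n]\setminus J$ and $i\ne k$, lies outside $F(J)|_{Z_1}$. We may assume $i\in J\cup\{0\}$, since otherwise $\lambda_i$ can be expanded on $Z_1$ in the $\lambda_j$, $j\in J$. Adding $k$ to $J$ then increases $d$. Repeating this, we reach $|J|\le d(J,Z_1)=D$. Since $e(J,Z_1)\le m$, the inequality
$$|J|+e(J,A)\le2d(J,A)-D+m \tag{A.1}$$
holds with $A=Z_1$.

Among all pairs $(J,A)$ satisfying (A.1) with $Z_1\subset A\subset Z$, choose one maximizing $|J|+|A|$. Then $F(J)|_A=F([n])|_A$. Otherwise adding at most two indices would increase $d$ and preserve (A.1). So some $Q\in\lambda_0^2+F(J)$ agrees with $S$ on $A$, and therefore vanishes on $A$.

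We claim that $Q$ vanishes on $Z$. Suppose $Q(\zeta)\ne0$ for some $\zeta\in Z\setminus A$, and put $A'=A\cup\{\zeta\}$. As $\lambda_0(\zeta)=0$, some $j\in J$ has $\lambda_j(\zeta)\ne0$. By maximality $(J,A')$ violates (A.1), which forces
$$d(J,A')=d(J,A),\qquad e(J,A')=e(J,A)+1.$$
The second equality gives $\ell\in G(J)$ vanishing on $A$ but not at $\zeta$. The product $\lambda_j\ell$ has the same property. By the first equality, its restriction is not in $F(J)|_{A'}$. So some $\lambda_j\lambda_k$ with $k\in[n]\setminus J$ lies outside $F(J)|_{A'}$.

Passing from $(J,A)$ to $(J\cup\{k\},A')$ raises the left side of (A.1) by at most two and the right side by at least two. This contradicts maximality and proves the claim.

Finally, $d(J,A)\le D+|A\cap Z_0|$ and $e(J,Z)\le e(J,A)+|Z_0\setminus A|$. Hence
$$|J|+e(J,Z)\le D+m+2|Z_0|<2|Z|\le n.$$
Since $\dim G(J)=n-|J|$, a nonzero element of $G(J)$ vanishes on $Z$. This contradicts (∗).

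*Step 2: $|Z|=n/2$, and $\lambda_0=3$ on $Z$.* By Step 1, choose $J$ with $|J|=|Z_1|$ whose coordinates span all functions on $Z_1$. Some $\ell_1\in\lambda_0+\operatorname{span}\{\lambda_j:j\in J\}$ vanishes on $Z_1$. Then $\lambda_0\ell_1\in\lambda_0^2+F(J)$ vanishes on $Z$.

By (∗), the restriction of $G(J)$ to $Z$ is injective, so
$$n\le|Z_1|+|Z|\le2|Z|\le n.$$
Thus $Z=Z_1$, $|Z|=n/2$, and the restriction maps onto all functions on $Z$. In particular some $\ell_2\in\lambda_0+G(J)$ vanishes on $Z$.

At each point of $Y$, two factors of $\lambda_0\ell_1\ell_2$ vanish. By hypothesis its gradient at $0$ is zero. All three factors equal $1$ at $0$, so $\lambda_0+\ell_1+\ell_2\equiv3$. This gives $\lambda_0=3$ on $Z$.

*Step 3: the triples.* Consider a minimal linearly dependent subset $\{\zeta_i\}$ of $Y$, with relation $\sum_i\alpha_i\zeta_i=0$. Delete any $\zeta_k$ and extend the rest to a basis within $Y$. Step 2, applied to this basis, shows that the coordinates of $\zeta_k$ sum to $-2$. That is, $\sum_i\alpha_i=3\alpha_k$. As this holds for every $k$, the subset is a triple with sum zero.

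Two distinct such triples cannot share two points. If they shared one, the other four points would be dependent. They would then contain a third such triple sharing two points with one of the first two, which is impossible. So the triples are disjoint.

Each of the $n/2$ points of $Z$ forms a minimal dependent set with some basis vectors. These $n/2$ triples are distinct, and they exhaust $Y$. ■

## B Extrapolating the midpoints of chords

The following is a Richardson extrapolation in the squared length of a chord.

**Lemma B.1:** Fix $k$. Suppose $f$ belongs to a bounded family, $f(x_1)>\dots>f(x_k)>\min f$, $r_1$ is small, and $\|z-x^*\|=O(r_k^2)$. For a unit vector $d$, the minimizer of $\varphi(t)=f(z+td)$ can be computed with error $O(\prod_{j\le k}r_j^w)$ from two probes of each $C(x_j)$.

*Proof.* For small $|m|$ and small $\sigma\ge0$ put
$$\Gamma(m,\sigma)=\tfrac12\int_{-1}^1\varphi'(m+t\sqrt\sigma)\,dt.$$
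If $h$ is smooth and even, then
$$\frac{d}{d\sigma}h(\sqrt\sigma)=\frac12\int_0^1h''(t\sqrt\sigma)\,dt,$$
which is again a smooth even function evaluated at $\sqrt\sigma$. Hence $\Gamma$ is smooth up to $\sigma=0$, with uniformly bounded derivatives of each order.

Since $\partial_m\Gamma\ge\mu$, the equation $\Gamma=0$ defines a function $m=M(\sigma)$ on a fixed interval $[0,\sigma_0]$. Its derivatives of each order are uniformly bounded, and $M(0)$ minimizes $\varphi$.

As $f(z)<f(x_k)$, the line cuts each $C(x_j)$ in two points $t=m_j\pm\sqrt{\sigma_j}$, found by probing it in both orientations. The $\sigma_j$ are distinct and $\sigma_j=O(r_j^2)$. Equality of the values at the two endpoints means that $M(\sigma_j)=m_j$.

If $w=2$, interpolate these $k$ values by a polynomial of degree less than $k$ and evaluate it at $0$. The error is $O(\prod_j\sigma_j)$.

If $w=4$, the slopes $\varphi'_\pm$ at the endpoints are known too. Differentiating $\varphi(M+\sqrt\sigma)=\varphi(M-\sqrt\sigma)$ gives
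$$M'(\sigma_j)=-\frac{\varphi'_++\varphi'_-}{2\sqrt{\sigma_j}\,(\varphi'_+-\varphi'_-)}.$$
Hermite interpolation then gives $M(0)$ with error $O(\prod_j\sigma_j^2)$. ■
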